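\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\er}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Blind Deconvolution of a Spectrally Flat Filter and Randomly Coded Inputs:\\ An Exact Penalty with No Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a filter $w\in\R^L$ and inputs $x_1,\dots,x_N$ from the circular convolutions $w*x_n$. Each input lies in its own known Gaussian subspace of dimension $K$. The filter lies in a known subspace of dimension $S$, which may be the whole space. A common practical method writes the lifted unknown as $HM^*$ and minimizes $\|H\|_\F^2+\|M\|_\F^2$ subject to the data.

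We enforce the data by an $\ell_1$ penalty in the Fourier domain and determine all stationary points of the resulting nonconvex function. Suppose that the filter and its subspace have bounded Fourier coherence, that $L\gtrsim K+\log(LN)$ and $LN\gtrsim S\log(LN)$, and that the penalty weight lies in a range that we specify. With high probability, every stationary point is then either an exact solution or the origin, and the origin is not a local minimum. This holds for factors of every width, including one. The function contains no initial estimate and no incoherence regularizer.

The theorem covers both a single input and a completely unstructured filter probed by logarithmically many inputs. For messages of equal norm, we extend it to noise, approximate stationarity, and gross errors at random positions.
\end{abstract}

\section{Introduction}

This paper is concerned with local minima in blind deconvolution. An unknown linear time-invariant system with impulse response $w\in\R^L$ is driven by $N\ge1$ unknown inputs, and we record the circular convolutions
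\begin{equation}\label{eq:model}
y_n=w*x_n,\qquad x_n=C_nm_n,\qquad n=1,\dots,N.
\end{equation}
The coding matrices $C_n\in\R^{L\times K}$ are known and have independent $\mathrm{Normal}(0,1/L)$ entries. The filter $w$ and the messages $m_n\in\R^K$ are fixed and nonzero. The spectrum $\hat w$ lies in a known subspace $\cV\subset\C^L$ of dimension $S$. The case $N=1$ is the model of Ahmed, Recht and Romberg \cite{ARR}. The case $\cV=\C^L$ is the diverse-input model of Ahmed and Demanet \cite{AD}, without their assumption that $w$ is sparse.

The theorem in \cite{AD} is about nuclear-norm minimization, but the experiments there use a much smaller nonconvex program in two factors. Ahmed and Demanet report that this program needs neither a special initialization nor a regularizer to control incoherence. They also observe that it recovers dense filters, and they expect the sparsity assumption to be unnecessary.

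We show that a factored program can provably have all of these properties. We attach the constraints to their objective by an exact $\ell_1$ penalty. For filters with a reasonably flat spectrum, and with a number of samples within a logarithmic factor of the number of unknowns, \emph{every nonzero stationary point of the penalized function is an exact solution}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_\F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. The inner product is $\ip AB=\re\operatorname{tr}(A^*B)$. We put $\sgn z=z/|z|$ and $\sgn0=0$, and apply $\sgn$ entrywise. A vector $v\in\C^{KN}$ consists of blocks $v_n\in\C^K$. For $Z\in\C^{L\times KN}$, the row vector $Z_{\ell n}$ is block $n$ of row $\ell$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\Lambda=\log(\er LN)$.

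\subsection{Lifting and factorization}\label{sec:lifting}
Let $F$ be the unitary DFT matrix, $\hat w=Fw$, and let $c_{\ell n}^{\mathrm T}$ be row $\ell$ of $\sqrt L\,FC_n$. Then \eqref{eq:model} reads $\hat y_n[\ell]=\hat w[\ell]\,m_n^*c_{\ell n}$. Each $c_{\ell n}$ is a standard Gaussian vector. It is real at the one or two self-conjugate frequencies and circular complex at the others. We call $\{\ell\le\lfloor L/2\rfloor+1\}$ and its complement the two \emph{halves} of the spectrum. Within each half, the $c_{\ell n}$ are independent.

Define $\cA(Z)_{\ell n}=Z_{\ell n}c_{\ell n}$, with adjoint $\cA^*(z)_{\ell n}=z_{\ell n}c_{\ell n}^*$. We normalize the outputs by setting $b_{\ell n}=\hat y_n[\ell]/(\sqrt N\|y_n\|)$. Then
\begin{equation}\label{eq:lift}
b=\cA(X_0),\qquad X_0=\hat w\,\tilde m^*,\qquad \tilde m_n=\frac{m_n}{\sqrt N\|y_n\|}.
\end{equation}
The matrix $X_0$ determines $w$ and all the messages up to one common scalar. It belongs to the space $\cX$ of $L\times KN$ matrices with columns in $\cV$.

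Fix a width $R\ge1$. Let $U=(H,M)$, where $H\in\C^{L\times R}$ has its columns in $\cV$ and $M\in\C^{KN\times R}$. The factored program of \cite{AD}, which follows Burer and Monteiro \cite{BM}, minimizes $\|U\|_\F^2=\|H\|_\F^2+\|M\|_\F^2$ subject to $\cA(HM^*)=b$. We study its penalized form
\begin{equation}\label{eq:Phi}
\Phi(U)=\frac{1}{\sqrt{LN}}\,\|b-\cA(HM^*)\|_1+\frac\theta2\left(\|H\|_\F^2+\|M\|_\F^2\right).
\end{equation}
A point is \emph{stationary} if $0\in\partial\Phi(U)$, where $\partial$ is the Clarke subdifferential. All local minima are stationary, and so is the origin.

\subsection{Main results}
Let $\Pi$ be the orthogonal projector onto $\cV$. We use the usual coherences
\[
\mu^2=L\,\frac{\|\hat w\|_\infty^2}{\|w\|^2},\qquad \mu_{\max}^2=\frac LS\max_\ell\Pi_{\ell\ell}.
\]
Note that $\mu_{\max}=1$ if $\cV=\C^L$, or if $\cV$ consists of the spectra of filters with a given support. The sampling condition is
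\begin{equation}\label{eq:samples}
L\ge C_0\,\mu^2(K+\Lambda),\qquad LN\ge C_0\,S\left(\mu_{\max}^2\Lambda+\mu^2\log\frac{\er L}S\right).
\end{equation}
The admissible weights are
\begin{equation}\label{eq:window}
C_1\theta_0\le\theta\le\frac1{20\mu},\qquad\text{where}\quad\theta_0^2=\frac{KN+S\log(\er L/S)+\Lambda}{LN}.
\end{equation}
Here $C_1$ and then $C_0$ are chosen to be sufficiently large absolute constants. Condition \eqref{eq:samples} gives $\mu^2\theta_0^2\le2/C_0$. Hence the weight $C_1\theta_0$, which depends only on the dimensions, is always admissible.

\begin{thm}\label{thm:main}
Assume \eqref{eq:samples}. With probability at least $1-(LN)^{-10}$, the following holds for every $R\ge1$ and every $\theta$ satisfying \eqref{eq:window}. Each stationary point $(H,M)\ne0$ of $\Phi$ satisfies $HM^*=X_0$ and is a global minimizer. The origin is not a local minimizer.
\end{thm}

For a single input and a filter with known support, it suffices that $L\gtrsim\mu^2(K+S\log L)$. For an unstructured filter, it suffices that
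\[
L\gtrsim\mu^2(K+\Lambda)\qquad\text{and}\qquad N\gtrsim\mu^2+\Lambda .
\]
No condition is placed on the relative energies of the messages.

Since $R$ is arbitrary, the theorem also shows that $X_0$ is the unique matrix of least nuclear norm in $\cX$ that fits $b$. Indeed, any such matrix has a factorization with $\Phi\le\theta\|X_0\|_*$, and this is the minimum value of $\Phi$. So under \eqref{eq:samples} the convex program needs no sparsity either.

We next give a local method that succeeds from almost every start. Put $\gamma=2\|\cA\|$ and define
\begin{equation}\label{eq:prox}
P(U)=\operatorname*{argmin}_V\ \Phi(V)+\frac\gamma2\|V-U\|_\F^2,\qquad U_{k+1}=\tfrac12\big(U_k+P(U_k)\big).
\end{equation}
Each step is a strongly convex problem in $R(S+KN)$ complex variables.

\begin{cor}\label{cor:algorithm}
Assume \eqref{eq:samples} and \eqref{eq:window}, and suppose that $\hat w$ has no zero entry. With probability at least $1-(LN)^{-10}$, the iterates \eqref{eq:prox} satisfy $H_kM_k^*\to X_0$ for Lebesgue-almost every starting point.
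\end{cor}

The theorem is stable under perturbations. Call a random set $\cO$ of indices $(\ell,n)$ a \emph{$p$-sample} if it is independent of the codes and contains each index with probability $p$, independently within each half of the spectrum.

\begin{thm}\label{thm:robust}
Assume \eqref{eq:samples} and \eqref{eq:window}. Suppose that the messages have equal norms, and omit the normalization, so that $X_0=\hat w\,m^*$. Let $\cO$ be a $p$-sample with $p\le c\theta$. With probability at least $1-(LN)^{-10}$, the following holds for all $R\ge1$ and $0\le\varepsilon\le c$. Form $\Phi$ with data $b=\cA(X_0)+\xi+o$, where $o$ is any array supported on $\cO$. If $U\ne0$ satisfies
\[
\operatorname{dist}(0,\partial\Phi(U))\le\varepsilon\theta\|U\|_\F\qquad\text{and}\qquad\|\xi\|_\F\le\varepsilon\theta\|U\|_\F^2,
\]
then $\|HM^*-X_0\|_\F\le C\sqrt\varepsilon\,\|X_0\|_\F$.
\end{thm}

Finally, the lower limit in \eqref{eq:window} is sharp up to constant and logarithmic factors.

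\begin{thm}\label{thm:sharp}
Assume \eqref{eq:samples}, $K\ge2$ and $\min(S,KN)\ge C$, and suppose that $\hat w$ has no zero entry. With probability at least $1-(LN)^{-10}-2\er^{-(S+KN)/2}$, for every $R\ge1$ and every
\[
0<\theta\le\tfrac14\sqrt{(S+KN)/(LN)},
\]
the function $\Phi$ has a nonzero stationary point with $HM^*\ne X_0$.
\end{thm}

These results concern the nonsmooth function \eqref{eq:Phi}. They do not analyze the L-BFGS implementation used in \cite{AD}. Corollary \ref{cor:algorithm} gives no iteration count, and the points found in Theorem \ref{thm:sharp} need not be local minima.

\subsection{Application: Blind channel estimation}
In the communication setting of \cite{AD}, the $x_n$ are codewords sent over a fixed multipath channel $w$. Suppose that $\mu$ is bounded. Theorem \ref{thm:main} then allows a constant code rate $K/L$. One codeword is enough if the $S\lesssim L/\log L$ path delays are known. About $\log L$ codewords are enough if the number and positions of the paths are arbitrary and unknown. A receiver may use any descent method: once it reaches a stationary point with $\Phi(U)<\Phi(0)$, it has recovered the messages and the channel up to a scalar.

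For bounded $\mu$ we may also take $\theta$ to be a constant. If the messages have equal power, Theorem \ref{thm:robust} with $\varepsilon=0$ shows that recovery remains exact when interference corrupts a small constant fraction of the subcarriers, at random positions and by arbitrary amounts.

\subsection{Related work}
Nuclear-norm minimization was analyzed for one input in \cite{ARR}, with $L\gtrsim(\mu_{\max}^2S+\mu^2K)\log^3L$, and for diverse inputs and a sparse filter in \cite{AD}. Cosse \cite{Cosse} removed sparsity at the cost of $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$, up to coherences and logarithms. For bounded coherences, \eqref{eq:samples} asks for less than each of these results. It can ask for more when $\mu$ is large, because $\mu^2$ multiplies $S$. For diverse inputs there is also a linear method of Ling and Strohmer \cite{LS}, which solves for the reciprocal of $\hat w$. Theorem \ref{thm:main} allows $\hat w$ to have zeros.

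The nonconvex guarantees for the single-input model are local, or follow one trajectory. Li, Ling, Strohmer and Wei \cite{LLSW} use a spectral initialization and an incoherence regularizer. Ma, Wang, Chi and Chen \cite{MWCC} remove the regularizer, and Chen, Fan, Wang and Yan \cite{CFWY} use the quadratic term of \eqref{eq:Phi} with a least-squares loss. Both keep the spectral initialization. Dong and Shi \cite{DS} follow gradient iterates from a random start. The recent work of Pinilla and Egiazarian \cite{PE} is closest to ours in its conclusion. For two known subspaces, they construct a function whose stationary points are all global minimizers, on a set that surrounds a data-dependent anchor and imposes a flatness bound. To our knowledge, Theorem \ref{thm:main} is the first result for \eqref{eq:model} that excludes spurious local minima on the whole space of factors at a near-optimal sample size.

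The $\ell_1$ loss was studied by Charisopoulos, Davis, D\'iaz and Drusvyatskiy \cite{CDDD}, who prove fast local convergence after an initialization. D\'iaz \cite{Diaz} examined its landscape without the quadratic term, when both measurement vectors are Gaussian, and located the spurious critical points near a subspace of codimension two.

General Burer--Monteiro theory certifies a local minimizer after it has been found to be rank deficient \cite{BM}. It guarantees this in advance for widths of order $\sqrt{LN}$, under genericity and smoothness assumptions \cite{BVB}. The landscape theorem of Ge, Lee and Ma for matrix completion \cite{GLM} uses an incoherence regularizer. McRae \cite{McRae} treats second-order critical points of factored least squares without a restricted isometry, with an application to rank-one measurements.

One of our two main probabilistic estimates borrows a projection device from the theory of $\ell_1$ subspace embeddings \cite{Tal,CP}. We construct no dual certificate.

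\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The difficulty is that an arbitrary stationary point need not be incoherent, so $\cA$ need not act on it like an isometry. We proceed in two steps. The first uses only the phases of a residual to show that $M$ is nearly aligned with the messages, whatever $H$ is. The second shows that alignment forces exactness.

Put $h=\hat w/\|w\|$, $d_n=m_n/(\sqrt N\|m_n\|)$, and $d=(d_1,\dots,d_N)$. These are deterministic unit vectors $h$ and $d$. Dividing $b$ by $\sigma$ and $U$ by $\sqrt\sigma$ divides $\Phi$ by $\sigma$. We may therefore assume that $X_0=hv^*$ with $\|v\|=1$. Define
\[
\cL(Z)=\frac{\|\cA(Z)\|_1}{\sqrt{LN}},\qquad\|Z\|_\diamond=\frac1{\sqrt{LN}}\sum_{\ell,n}\|Z_{\ell n}\|,\qquad Z_\perp=(I-hh^*)Z(I-vv^*).
\]
Let $\eta=C\eta_0$ and $\tau=C\theta_0$, where
\[
\eta_0^2=\frac{\mu^2(K+\Lambda)}L+\frac{\mu_{\max}^2S\Lambda}{LN}.
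\]
The key lemmas in Section \ref{sec:key} show that, with the required probability,
\begin{align}
&v_n=\omega_nd_n\quad\text{with real }\omega_n,\ |\omega_n-1|\le\eta,\label{eq:P1}\\
&\cL(uv^*+Z)\ge\cL(uv^*)-\tau\|Z\|_*&&\text{for all }u\in\cV,\ Z\in\cX\text{ with }Zd=0,\label{eq:P2}\\
&\tfrac12\|Z\|_\diamond-\tau\|Z_\perp\|_*\le\cL(Z)\le2\|Z\|_\diamond+\tau\|Z_\perp\|_*&&\text{for all }Z\in\cX.\label{eq:P3}
\end{align}
We choose $C_1$ and $C_0$ so that $\tau\le10^{-3}\theta$ and $\eta\le10^{-3}$. The rest of the argument is deterministic. Since $\|v_n\|\le2/\sqrt N$, we have
\begin{equation}\label{eq:holder}
|\ip{X_0}Z|\le2\mu\|Z\|_\diamond,\qquad\|Zvf^*\|_\diamond\le2\|f\|\,\|Z\|_\diamond\qquad(Z\in\cX,\ f\in\C^{KN}).
\end{equation}

\subsection{Stationarity conditions}
Write $X=HM^*$ and $\Delta=X_0-X$. The loss is a convex function of a smooth map, so the chain rule is exact. Thus $\partial\Phi(U)$ consists of the pairs $(\theta H-GM,\ \theta M-G^*H)$, where
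\begin{equation}\label{eq:G}
G=\frac{\Pi\cA^*(z)}{\sqrt{LN}},\qquad\|z\|_\infty\le1,\qquad\ip z{b-\cA(X)}=\|b-\cA(X)\|_1 .
\end{equation}
Every such $G$ obeys
\begin{equation}\label{eq:subgrad}
|\ip GZ|\le\cL(Z)\quad\text{for all }Z\in\cX,\qquad\ip G\Delta=\cL(\Delta).
\end{equation}
Now let $U\ne0$ be stationary. For some such $G$,
\begin{equation}\label{eq:stationary}
GM=\theta H,\qquad G^*H=\theta M .
\end{equation}
Hence $\theta H^*H=H^*GM=\theta M^*M$, and $t:=\|M\|_\F^2=\|H\|_\F^2$ is positive. Set
\begin{gather*}
H_\perp=(I-hh^*)H,\qquad M_\perp=(I-vv^*)M,\qquad q=M^*v,\\
\alpha=\|H_\perp\|_\F^2,\qquad\beta=\|M_\perp\|_\F^2,\qquad s=\|q\|^2,\qquad\rho=\ip{X_0}X=\re h^*Hq .
\end{gather*}
Then $t=s+\beta=\|H^*h\|^2+\alpha$.

\subsection{Alignment of the message factor}\label{sec:align}
Let $\tilde d=d/(v^*d)$. By \eqref{eq:P1}, the vector $\tilde d-v$ has norm at most $2\eta$, and it is orthogonal to $v$. Define
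\[
M'=M-v\tilde d^*M=M_\perp-v(\tilde d-v)^*M_\perp,\qquad Z=HM'^* .
\]
Then $Zd=0$ and $\|Z\|_*\le\|H\|_\F\|M'\|_\F\le2\sqrt{t\beta}$. Moreover, $\Delta+Z=uv^*$ with $u=h-X\tilde d\in\cV$. By \eqref{eq:subgrad} and \eqref{eq:P2},
\begin{equation}\label{eq:align-up}
\ip GZ\le\cL(\Delta+Z)-\cL(\Delta)=\cL(uv^*)-\cL(uv^*-Z)\le2\tau\sqrt{t\beta}.
\end{equation}
On the other hand, \eqref{eq:stationary} gives
\begin{equation}\label{eq:align-down}
\ip GZ=\ip{G^*H}{M'}=\theta\ip M{M'}\ge\theta\big(\beta-2\eta\sqrt{t\beta}\big).
\end{equation}
Therefore $\sqrt\beta\le(2\tau/\theta+2\eta)\sqrt t$. In particular,
\begin{equation}\label{eq:aligned}
s>0\qquad\text{and}\qquad\beta\le s/400 .
\end{equation}
This is a relative bound, so it also controls points arbitrarily close to the origin.

\subsection{Exactness}\label{sec:exact}
Let $f=M_\perp q/s$. Then $f\perp v$, $Mq=s(v+f)$ and $\|f\|^2\le\beta/s\le1/400$. Since $h=\Delta v+Hq$, the equations \eqref{eq:stationary} yield
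\[
Gv=\frac\theta sHq-Gf,\qquad h^*Gf=(\Delta v)^*Gf+\theta s\|f\|^2,\qquad\ip GX=\theta t .
\]
Substituting these in $\ip G\Delta=\re h^*Gv-\ip GX$, we obtain the identity
\begin{equation}\label{eq:identity}
\ip G\Delta=\theta J-\ip G{\Delta vf^*},\qquad J:=\frac\rho s-t-s\|f\|^2 .
\end{equation}
The matrices $\Delta_\perp=-H_\perp M_\perp^*$ and $(\Delta vf^*)_\perp=-H_\perp qf^*$ both have nuclear norm at most $\sqrt{\alpha\beta}$. So \eqref{eq:P3}, \eqref{eq:holder} and \eqref{eq:subgrad} give
\[
\ip G\Delta\ge\tfrac12\|\Delta\|_\diamond-\tau\sqrt{\alpha\beta},\qquad|\ip G{\Delta vf^*}|\le\tfrac15\|\Delta\|_\diamond+\tau\sqrt{\alpha\beta}.
\]
It follows that
\begin{equation}\label{eq:master}
\tfrac3{10}\|\Delta\|_\diamond\le\theta J+2\tau\sqrt{\alpha\beta}.
\end{equation}

We bound $J$ using two consequences of $H^*H=M^*M$. The first is
\begin{equation}\label{eq:rho}
\rho\le\frac{\|H^*h\|^2+s}2=t-\frac{\alpha+\beta}2\le s+\frac\beta2 .
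\end{equation}
For the second, write a unit vector as $av+v'$ with $v'\perp v$. Then
\[
\|M^*(av+v')\|^2\le s+2s\|f\|\|v'\|-(s-\beta)\|v'\|^2\le s+\frac{s^2\|f\|^2}{s-\beta}\le s+2s\|f\|^2 .
\]
Since $s+\beta-\alpha=\|H^*h\|^2\le\|H\|^2=\|M\|^2$, we conclude that
\begin{equation}\label{eq:beta}
\beta\le\alpha+2s\|f\|^2 .
\end{equation}
By \eqref{eq:rho} and \eqref{eq:aligned},
\[
\frac\rho s-t\le1+\frac\beta{2s}-\rho-\frac{\alpha+\beta}2=(1-\rho)-\frac\alpha2+\frac\beta{2s}(1-s)\le2|1-\rho|-\frac\alpha2+\frac\beta{1600},
\]
where the last step uses $1-s\le1-\rho+\beta/2$. By \eqref{eq:beta}, $\alpha/2+s\|f\|^2\ge(\alpha+\beta)/4$. Finally, $|1-\rho|=|\ip{X_0}\Delta|\le2\mu\|\Delta\|_\diamond$. Together these give
\begin{equation}\label{eq:J}
J\le4\mu\|\Delta\|_\diamond-\frac{\alpha+\beta}5 .
\end{equation}
Insert \eqref{eq:J} in \eqref{eq:master}, and use $4\mu\theta\le1/5$ and $\tau\le\theta/10$. The result is
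\[
\|\Delta\|_\diamond+\theta(\alpha+\beta)\le0 .
\]
Hence $X=X_0$. As $H^*H=M^*M$, we also have $t=\|X_0\|_*=1$, and so $\Phi(U)=\theta$.

It remains to treat the origin. By \eqref{eq:P3} and \eqref{eq:holder},
\begin{equation}\label{eq:origin}
\cL(X_0)\ge\tfrac12\|X_0\|_\diamond\ge\frac1{4\mu}.
\end{equation}
Let $U_0=(h,v)$, padded with zero columns. For $0<a\le1$ we have $\Phi(aU_0)=\Phi(0)-a^2(\cL(X_0)-\theta)<\Phi(0)$, so the origin is not a local minimizer. The function $\Phi$ is coercive, so it attains its minimum, necessarily at a nonzero stationary point. The minimum value is therefore $\theta$, and every nonzero stationary point attains it. This completes the proof of Theorem \ref{thm:main}.

\subsection{Concentration inequalities}
We use the scalar Bernstein inequality and Gaussian concentration \cite{Ver}, together with the three facts below. Here $\|Y\|_{L^k}=(\E|Y|^k)^{1/k}$.

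\begin{prop}[Symmetrization and contraction {\cite[Lemma 6.3, Theorem 4.12]{LT}}]\label{prop:contraction}
Let $\Gamma_i$ be independent symmetric random vectors in a real Euclidean space, with finite moments. For every bounded set $\mathcal B$ and every $k\ge1$,
\[
\Big\|\sup_{Z\in\mathcal B}\Big|\sum_i\big(|\ip{\Gamma_i}Z|-\E|\ip{\Gamma_i}Z|\big)\Big|\Big\|_{L^k}\le4\Big\|\sup_{Z\in\mathcal B}\Big|\sum_i\ip{\Gamma_i}Z\Big|\Big\|_{L^k}.
\]
\end{prop}

\begin{prop}[Net argument {\cite[Section 4.4]{Ver}}]\label{prop:net}
Let $W$ be a random $L\times KN$ matrix such that $a^*Wa'$ has subgaussian norm at most an absolute constant for all unit vectors $a,a'$. For every orthogonal projector $\Pi'$ of rank $r$ and every $x\ge0$, we have $\|\Pi'W\|\le C\sqrt{r+KN+x}$ with probability at least $1-\er^{-x}$.
\end{prop}

\begin{prop}[Sign patterns {\cite[Theorem 6.2.1]{Mat}}]\label{prop:signs}
For $j\ge r\ge2$, any $j$ linear forms on $\R^r$ realize at most $(50j/r)^r$ sign patterns in $\{-1,0,1\}^j$.
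\end{prop}

\subsection{Key lemmas}\label{sec:key}
All three lemmas assume \eqref{eq:samples}, and each holds with probability at least $1-4\er^{-10\Lambda}$. The few unions taken below thus fail with probability less than $(LN)^{-10}$.

\begin{lem}[Normalization]\label{lem:norm}
Property \eqref{eq:P1} holds.
\end{lem}

\begin{lem}[Phases]\label{lem:phase}
Property \eqref{eq:P2} holds, simultaneously for all $v$ with blocks $v_n=\omega_nd_n$, $\omega_n>0$.
\end{lem}

\begin{lem}[Uniform deviation]\label{lem:dev}
Let $\cO$ be a $p$-sample, $0\le p\le1$, and put $\cL_\cO(Z)=(LN)^{-1/2}\sum_{(\ell,n)\in\cO}|\cA(Z)_{\ell n}|$. For all $Z\in\cX$,
\[
|\cL_\cO(Z)-\E\cL_\cO(Z)|\le C\min\Big\{\eta_0\|Z\|_\diamond+\theta_0\|(I-hh^*)Z(I-dd^*)\|_*,\ \ \theta_0\|Z\|_*\Big\}.
\]
For $p=1$, this bound and \eqref{eq:P1} imply \eqref{eq:P3}.
\end{lem}

\section{Proofs of the Key Lemmas}
Throughout, $g_{\ell n}=\sqrt N\,d_n^*c_{\ell n}$. This is a standard real or complex Gaussian variable. Because $d_n$ is real, $g_{\ell n}$ is independent of the component of $c_{\ell n}$ orthogonal to $d_n$.

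\subsection{Proof of Lemma \ref{lem:norm}}
We have $\|y_n\|^2=\|w\|^2\|m_n\|^2\sum_\ell|h_\ell|^2|g_{\ell n}|^2$. The weights $|h_\ell|^2$ sum to one and are at most $\mu^2/L$. Apply Bernstein's inequality on each half of the spectrum, and take a union bound over $n$. All $N$ sums then lie within $C\mu\sqrt{\Lambda/L}\le C\eta_0$ of one. By \eqref{eq:lift}, the $\omega_n$ are proportional to the inverse square roots of these sums. The condition $\|v\|=1$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:phase}}
Since $\cA(uv^*)_{\ell n}=u_\ell\omega_ng_{\ell n}/\sqrt N$, the array $z_{\ell n}=\sgn(u_\ell)\sgn(g_{\ell n})$ is a subgradient of $\|\cdot\|_1$ at $\cA(uv^*)$. Let $\Xi$ have blocks $\Xi_{\ell n}=\sgn(g_{\ell n})c_{\ell n}^*$. By convexity,
\[
\sqrt{LN}\,\big(\cL(uv^*+Z)-\cL(uv^*)\big)\ge\ip z{\cA(Z)}=\ip{\diag(\sgn u)\,\Xi}Z .
\]
We have $\E\Xi_{\ell n}=\sqrt N\,\E|g_{\ell n}|\,d_n^*$, and $\E|g_{\ell n}|$ does not depend on $n$. Each row of $\E\Xi$ is thus a multiple of $d^*$. As $Zd=0$, we may replace $\Xi$ by $W=\Xi-\E\Xi$. It now suffices to prove that
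\begin{equation}\label{eq:phase-goal}
\sup_{u\in\cV}\|\Pi\diag(\sgn u)W\|\le C\theta_0\sqrt{LN}.
\end{equation}

For unit vectors $a,a'$, the terms of $a^*Wa'=\sum\bar a_\ell W_{\ell n}a_n'$ are centered and independent within each half. They have subgaussian norms at most $C|a_\ell|\|a_n'\|$. So Proposition \ref{prop:net} applies to $W$, and to $\diag(\sgn u)W$ for each fixed $u$.

Let $Q=\lceil2L/S\rceil$, and consider the $LQ$ real linear forms $u\mapsto\re(\er^{\mathrm i\pi j/Q}u_\ell)$, $0\le j<Q$, on $\cV\cong\R^{2S}$. By Proposition \ref{prop:signs}, they realize at most $\exp(CS\log(\er L/S))$ sign patterns. Choose one vector for each pattern. Proposition \ref{prop:net} with $x=CS\log(\er L/S)+10\Lambda$ and a union bound give \eqref{eq:phase-goal} for the chosen vectors.

If $u$ and $u'$ have the same pattern, then $\|\sgn u-\sgn u'\|_\infty\le\pi/Q$. Passing from one to the other changes the norm in \eqref{eq:phase-goal} by at most
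\[
\frac\pi Q\|W\|\le C\,\frac SL\sqrt{L+KN+\Lambda}\le C\theta_0\sqrt{LN},
\]
where we used Proposition \ref{prop:net} with $\Pi'=I$. \qed

\subsection{Proof of Lemma \ref{lem:dev}}
Write $Z^\flat=(I-hh^*)Z(I-dd^*)$, and let
\[
\mathcal B=\big\{Z\in\cX:\ \min\{\eta_0\|Z\|_\diamond+\theta_0\|Z^\flat\|_*,\ \theta_0\|Z\|_*\}\le1\big\}.
\]
By homogeneity, it suffices to bound the deviation on $\mathcal B$ by a constant. We do this separately for each half of the spectrum. Let $\Gamma$ have block $c_{\ell n}^*$ if $(\ell,n)\in\cO$ and $\ell$ is in the chosen half, and block zero otherwise.

For a complex number $z$, the modulus $|z|$ is $\pi/2$ times the average over $\varphi$ of $|\re(\er^{\mathrm i\varphi}z)|$. The set $\mathcal B$ is invariant under multiplication by $\er^{\mathrm i\varphi}$. At the cost of a factor $\pi/2$, we may therefore replace $|Z_{\ell n}c_{\ell n}|$ by $|\re Z_{\ell n}c_{\ell n}|$. By Proposition \ref{prop:contraction}, the $L^\Lambda$ norm of the largest deviation is then at most
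\begin{equation}\label{eq:width}
\frac{2\pi}{\sqrt{LN}}\Big\|\sup_{Z\in\mathcal B}|\ip\Gamma Z|\Big\|_{L^\Lambda}.
\end{equation}
The map $\mathcal P(Y)=hh^*Y+(\Pi-hh^*)Ydd^*$ is an orthogonal projector, and $Z=\mathcal P(Z)+Z^\flat$ for $Z\in\cX$. Moving the projector onto $\Gamma$ gives
\[
|\ip\Gamma Z|\le\sqrt{LN}\,\max_{\ell,n}\|\mathcal P(\Gamma)_{\ell n}\|\,\|Z\|_\diamond+\|\Pi\Gamma\|\,\|Z^\flat\|_* .
\]
We also have $|\ip\Gamma Z|\le\|\Pi\Gamma\|\|Z\|_*$.

Condition on $\cO$. The entries of $\Gamma$ are then independent centered Gaussians of variance at most one. By Proposition \ref{prop:net}, the $L^\Lambda$ norm of $\|\Pi\Gamma\|$ is at most $C\sqrt{S+KN+\Lambda}\le C\theta_0\sqrt{LN}$. Next,
\[
\mathcal P(\Gamma)_{\ell n}=h_\ell\,(h^*\Gamma)_n+\big((\Pi-hh^*)\Gamma d\big)_\ell\,d_n^* .
\]
The vector $(h^*\Gamma)_n$ has $K$ independent Gaussian entries of variance at most one. The scalar in the second term is Gaussian with variance at most $\Pi_{\ell\ell}$. So the $L^\Lambda$ norm of $\|\mathcal P(\Gamma)_{\ell n}\|$ is at most
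\[
C\frac\mu{\sqrt L}\sqrt{K+\Lambda}+C\sqrt{\frac{\mu_{\max}^2S\Lambda}{LN}}\le C\eta_0 .
\]
Taking the maximum over $(\ell,n)$ costs a factor $(LN)^{1/\Lambda}\le\er$. Hence \eqref{eq:width} is bounded by a constant. Markov's inequality, at $\er^{10}$ times this constant, proves the first assertion.

Now let $p=1$. The variable $Y=|Z_{\ell n}c_{\ell n}|$ satisfies $\E Y^2=\|Z_{\ell n}\|^2$ and $\E Y^4\le3\|Z_{\ell n}\|^4$. H\"older's inequality gives $3^{-1/2}\|Z\|_\diamond\le\E\cL(Z)\le\|Z\|_\diamond$. Let $D$ be the diagonal matrix that multiplies block $n$ by $\omega_n$, so that $v=Dd$. The first assertion is uniform, so it applies to $ZD^{-1}$ even though $D$ is random. Since $v^*D^{-1}(I-dd^*)=0$,
\[
(ZD^{-1})^\flat=Z_\perp D^{-1}(I-dd^*),\qquad\text{so}\qquad\|(ZD^{-1})^\flat\|_*\le2\|Z_\perp\|_* .
\]
Multiplication by $D$ changes $\cL$ and $\|\cdot\|_\diamond$ by factors in $[1-\eta,1+\eta]$. As $3^{-1/2}>1/2$ and $\eta\le10^{-3}$, we obtain \eqref{eq:P3}. \qed

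\section{Proofs of the Supporting Results}

\subsection{Proof of Theorem \ref{thm:robust}}
The statement is invariant under scaling, so we take $X_0=hv^*$ with $v=d$. We keep the notation of Section \ref{sec:proof}, with $t=\|M\|_\F^2$. In addition to \eqref{eq:P2} and \eqref{eq:P3}, Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:outliers}
\cL_\cO(Z)\le(p+\tau)\|Z\|_*,\qquad\cL_\cO(Z)\le\tfrac1{40}\|Z\|_\diamond+\tau\|Z_\perp\|_*,
\end{equation}
because $\E\cL_\cO(Z)\le p\|Z\|_\diamond\le p\|Z\|_*$.

By hypothesis, there is a $G$ as in \eqref{eq:G} with
\[
GM=\theta H+E_1,\qquad G^*H=\theta M+E_2,\qquad\|(E_1,E_2)\|_\F\le\varepsilon\theta\|U\|_\F .
\]
Then $\theta(H^*H-M^*M)=E_2^*M-H^*E_1$. It follows that $\|U\|_\F^2\le3t$ and
\begin{equation}\label{eq:balance}
\|H^*H-M^*M\|_*\le3\varepsilon t .
\end{equation}
We still have $|\ip GZ|\le\cL(Z)$. Outside $\cO$, the array $z$ in \eqref{eq:G} satisfies $\re(\bar z_{\ell n}\cA(\Delta)_{\ell n})\ge|\cA(\Delta)_{\ell n}|-2|\xi_{\ell n}|$. On $\cO$ we use only $|z_{\ell n}|\le1$. Summing over the entries gives
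\begin{equation}\label{eq:subgrad2}
\ip GZ\le\cL(\Delta+Z)-\cL(\Delta)+2\cL_\cO(Z)+2\|\xi\|_\F\qquad(Z\in\cX),
\end{equation}
and here $\|\xi\|_\F\le3\varepsilon\theta t$.

\emph{Alignment.} Take $Z=HM'^*$ as in Section \ref{sec:align}. The right side of \eqref{eq:align-up} gains $2\cL_\cO(Z)+2\|\xi\|_\F$, and \eqref{eq:align-down} gains the term $\ip{E_2}{M'}$. Hence
\[
\beta\le\Big(2\eta+\frac{6\tau+4p}\theta\Big)\sqrt{t\beta}+C\varepsilon t .
\]
For small $c$, this again implies \eqref{eq:aligned}.

\emph{Error bound.} The right side of \eqref{eq:identity} gains the terms
\[
\re h^*E_1q/s-\re q^*E_2^*f-\ip{E_2}M,
\]
whose total size is at most $C\varepsilon\theta(1+t)$. We bound its left side from below by \eqref{eq:subgrad2} with $Z=-\Delta$, and by \eqref{eq:outliers}. In place of \eqref{eq:master}, we find
\begin{equation}\label{eq:master2}
\tfrac14\|\Delta\|_\diamond\le\theta J+4\tau\sqrt{\alpha\beta}+C\varepsilon\theta(1+t).
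\end{equation}
By \eqref{eq:balance}, the bounds \eqref{eq:rho} and \eqref{eq:beta} hold up to an additive $C\varepsilon t$. So \eqref{eq:J} holds up to an additive $C\varepsilon(1+t)$.

The left side of \eqref{eq:master2} is nonnegative, and $\rho/s\le1+\beta/(2s)+C\varepsilon$. Therefore
\begin{equation}\label{eq:t}
t\le1+\frac\beta{2s}+\frac{\sqrt{\alpha\beta}}{10}+C\varepsilon(1+t).
\end{equation}
Since $\beta\le s/400$ and $\alpha\le2t$, this gives $t\le2$. Combining \eqref{eq:master2} with the perturbed form of \eqref{eq:J}, we get
\[
\|\Delta\|_\diamond+\theta(\alpha+\beta)\le C\varepsilon\theta .
\]
Thus $\alpha+\beta\le C\varepsilon$, and $|1-\rho|\le C\varepsilon$ by \eqref{eq:holder}. The perturbed form of \eqref{eq:rho} now gives $s\ge1/2$, and \eqref{eq:t} improves to $t\le1+C\varepsilon$. Finally, $\|\Delta\|_\F^2\le1-2\rho+\|H\|_\F^2\,t\le C\varepsilon$. \qed

\subsection{Proof of Corollary \ref{cor:algorithm}}
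We follow the standard argument for the avoidance of strict saddles; compare \cite{DD}. The loss in \eqref{eq:Phi} is a maximum, over $\|z\|_\infty\le1$, of quadratic functions of $U$ whose Hessians have norm at most $\|\cA\|=\gamma/2$. So $\Phi+\frac\gamma4\|\cdot\|_\F^2$ is convex. Consequently $P$ is single valued, monotone and $2$-Lipschitz, and its fixed points are the stationary points of $\Phi$. The map $T=(I+P)/2$ satisfies $\|T(U)-T(U')\|_\F\ge\frac12\|U-U'\|_\F$. Preimages of null sets under $T$ are therefore null.

Let $\Psi(U)$ be the minimum value in \eqref{eq:prox}. This function is continuous and coercive. Using $V=P(U)$ as a competitor at $T(U)$ gives
\begin{equation}\label{eq:descent}
\Psi(T(U))\le\Psi(U)-\frac{3\gamma}8\|U-P(U)\|_\F^2 .
\end{equation}
So the iterates are bounded and their steps tend to zero. Their limit points form a connected set of stationary points. By Theorem \ref{thm:main}, either $H_kM_k^*\to X_0$ or $U_k\to0$.

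Almost surely $b$ has no zero entry, and then $\Phi$ is smooth near the origin. The calculation after \eqref{eq:origin} shows that $\nabla^2\Phi(0)$ has a negative eigenvalue. Near the origin $P=(I+\nabla\Phi/\gamma)^{-1}$. Thus $T$ is a local diffeomorphism there, and its derivative at the origin has an eigenvalue greater than one. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose orbits stay in a small neighborhood of the origin lie in a submanifold of positive codimension. The starting points with $U_k\to0$ lie in a countable union of preimages of this null set. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We scale as in Section \ref{sec:proof}. Properties \eqref{eq:P2} and \eqref{eq:origin} do not involve $\theta$. By \eqref{eq:samples}, both $\tau$ and $\theta$ are at most $1/(20\mu)$. With $G_0=\Pi\cA^*(\sgn b)/\sqrt{LN}$, we have near the origin
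\[
\Phi(U)=\Phi(0)-\ip{G_0}{HM^*}+\frac\theta2\|U\|_\F^2+O(\|U\|_\F^4).
\]

We first show that the second singular value of $G_0$ exceeds $\theta$. In each block choose a real orthonormal basis of $d_n^\perp$. For such a basis vector $a$, the vector $\sqrt L\,C_na$ is standard Gaussian and independent of $b$. Conjugating a spectrum, and multiplying it by the conjugate-symmetric phases $(\sgn b_{\ell n})_\ell$, are orthogonal maps of $\R^L$. So the restriction of $\sqrt{LN}\,G_0$ to these $r=(K-1)N$ directions has the law of $W=\Pi FY$, where $Y$ is a real standard Gaussian $L\times r$ matrix.

Gaussian concentration and Proposition \ref{prop:net} give $\|W\|_\F^2\ge Sr/2$ and $\|W\|^2\le C(S+r)$, with probability at least $1-2\er^{-(S+r)}$. Since $\min(S,r)$ is large and $r\ge KN/2$,
\[
\sigma_2(W)^2\ge\frac{\|W\|_\F^2-\|W\|^2}{\min(S,r)}\ge\frac{\max(S,r)}4\ge\frac{S+KN}{12}.
\]
Hence $\sigma_2(G_0)>\theta$.

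The rest is a symmetric minimax argument in the style of Clark \cite{Clark}. Let $(u^{(i)},v^{(i)})$, $i=1,2$, be the two leading singular pairs of $G_0$. The points $\big(\sum_iu^{(i)}a_i^*,\sum_iv^{(i)}a_i^*\big)$, with $a_1,a_2\in\C^R$, form a real space of dimension $4R$. On a small sphere $\Sigma$ about the origin in this space, $\Psi\le\Phi<\Phi(0)$.

Every point with $M^*d=0$ has $\Phi\ge2\theta$. If $\|X\|_*\ge2$, this follows from $\|U\|_\F^2\ge2\|X\|_*$. Otherwise, \eqref{eq:P2} and \eqref{eq:origin} give $\cL(X_0-X)\ge1/(4\mu)-2\tau\ge2\theta$.

The maps $P$ and $T$ are odd and continuous. Fix $k$, and map $U\in\Sigma$ to the vector $M^*d\in\C^R$ formed from $P(T^k(U))$. This is an odd continuous map from a sphere of dimension $4R-1$ to $\R^{2R}$. By the Borsuk--Ulam theorem, it vanishes at some $U$. At that point, $\Psi(T^k(U))\ge\Phi(P(T^k(U)))\ge2\theta$.

The compact sets $\{U\in\Sigma:\Psi(T^k(U))\ge2\theta\}$ are thus nonempty, and they are nested by \eqref{eq:descent}. Take a point in their intersection. Any limit point of its orbit is stationary and satisfies $2\theta\le\Psi=\Phi<\Phi(0)$. It is not the origin. It is not a factorization of $X_0$ either, because a stationary factorization of $X_0$ has $H^*H=M^*M$ and hence $\Phi=\theta$. \qed

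\end{document}
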